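# Rigidity of Linear Consensus Protocols under Switching Directed Topology: Four Agents Realize Every $G_\delta$ Set of Gains

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cheng, Hou and Tan found gains that turn a network of high-order integral agents into a first-order network, so that both reach a consensus on the same switching topologies. This paper asks which other gains have this property, and how far the topologies on which a protocol succeeds determine the protocol. It considers linear time-invariant protocols that exchange one scalar and reach a nontrivial stationary consensus on a fixed star. For four or more agents, every $G_\delta$ set of such protocols that is defined through the transfer function is shown to be exactly the set that succeeds on some switching topology. This topology has a prescribed dwell time and at most one unit-weight edge at a time. Its connectivity windows may be unbounded, but need grow only barely faster than $\log t$. Consequently, protocols with different transfer functions are incomparable. Apart from gains that drive an isolated agent to zero, only the gains of Cheng, Hou and Tan succeed wherever the first-order network does. For first-order networks of four or more agents, the sets of successful coupling gains are exactly the $G_\delta$ subsets of $(0,\infty)$. For three agents, an explicit necessary and sufficient condition for consensus shows that they are intervals. Under periodic switching of four or more agents, the group decision value and the convergence factor per period can approximate arbitrary continuous functions of the transfer function on compact sets of protocols.

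**Index Terms.** Multi-agent systems, high-order integral agent, switching directed topology, coupling gain, consensus region.

## I. Introduction

Consensus protocols for high-order agents are often obtained by reduction to the first-order network $\dot z=-L(t)z$. For chains of $m$ integrators, Cheng, Hou and Tan [1] give an exact reduction. With the local gain $K_1=(0,-a_1,\dots,-a_{m-1})$ and the relative gain $K_2=(a_1,\dots,a_{m-1},1)$, the scalars $K_2x_i$ obey the first-order equation. They deduce consensus under uniform joint quasi-strong connectivity, and they single out the equivalence with first-order networks as a main contribution. That equivalence holds on every topology, whether or not it is uniformly connected.

Much is known about first-order networks. Uniform joint connectivity suffices for consensus [2], [3], and persistent connectivity suffices when the interactions are cut-balanced [4]. Neither condition changes when all weights are multiplied by a coupling gain $\gamma>0$. Without uniformity or reciprocity, Moreau [2] showed that three agents can fail to agree. Martin and Girard [5] allow a slow loss of reciprocity. Lorenz [6], in the work closest to this one, proves discrete-time consensus when the connectivity windows grow logarithmically, with a constant that depends on the weights. These are sufficient conditions, accompanied by particular examples. They do not describe the set of gains or protocols that succeed on a given topology. For high-order agents on a fixed graph, that set is described by the consensus region, which can be disconnected [7], [8] but is defined by finitely many polynomial inequalities.

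The reduction in [1] therefore raises a converse question. Must a protocol have the form in [1] if it succeeds wherever the first-order network does? Could another protocol use its extra states to succeed on strictly more topologies?

This paper answers the question for linear protocols with scalar coupling and a stationary limit.

1. For $N\ge4$ agents, one topology can select any $G_\delta$ set of protocols defined through the transfer function (Theorem 1). Hence no protocol succeeds on all topologies of a protocol with a different transfer function, and the design in [1] is forced (Corollary 1).
2. For $N\ge4$, the sets of successful coupling gains of first-order networks are exactly the $G_\delta$ sets. Logarithmic growth of the connectivity windows is the threshold for this behavior (Theorem 2).
3. For $N=3$, first-order consensus is decided by an explicit Dirichlet series, and lowering the gain never destroys it (Theorem 3). So four is the least possible number of agents in the first two results.
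4. For $N\ge4$, a quantitative form of the first result holds for periodic topologies, which satisfy the connectivity hypothesis of [1] (Theorem 4).

The construction borrows two ideas. The first is to let rare patterns of a biased coin update a finite memory, as in the tests of Cover [9] and of Hirschler and Cover [10]; see also the Bernoulli factory [11]. The second is Kantorovich's rounding of Bernstein coefficients to integers [12]. Here the role of the coin is played by the response of an agent to a temporary link.

Section II states the problem, and Section III contains the main results. Section IV treats discrete time, Section V gives examples, and Section VI concludes. Two lemmas are proved in the appendices.

*Notation.* $1_N$ is the all-ones vector and $\otimes$ is the Kronecker product. The diameter of $z\in\mathbb R^N$ is $\max_iz_i-\min_iz_i$. A $G_\delta$ set is a countable intersection of open sets; in a metrizable space, open sets and closed sets are examples.

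## II. Problem Formulation and Preliminaries

A *topology* $\mathcal G$ is a piecewise constant weighted digraph on $N$ agents, defined for $t\ge0$. Agent $i$ *listens to* agent $j\ne i$ when the weight $\alpha_{ij}(t)$ is positive. The Laplacian is $L(t)$. The following assumption, taken from [1], applies throughout.

**Assumption 1.** Only finitely many weighted graphs occur, and every interval of constancy has length at least $\tau_D>0$.

A graph is *rooted*, or quasi-strongly connected, if information can flow from some agent to all others. A topology *has windows* $T(t)$ if its union graph over $[t,t+T(t))$ is rooted for all large $t$. It is *simple* if at each time it has at most one edge, and this edge has weight one.

The closed-loop agents are
$$
\dot x_i=Fx_i+Bv_i,\qquad y_i=Kx_i,\qquad v_i=\sum_j\alpha_{ij}(t)(y_j-y_i), \tag{1}
$$
where $x_i\in\mathbb R^n$ and $y_i,v_i\in\mathbb R$. The triple $P=(F,B,K)$ is called a *protocol*. Its transfer function is $h_P(s)=K(sI-F)^{-1}B$.

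**Definition 1.** $P$ *reaches a consensus* on $\mathcal G$ if, for every initial state, all $x_i(t)$ converge to a common vector.

**Definition 2.** $P$ is *admissible* if $H=F-BK$ is Hurwitz, zero is a simple eigenvalue of $F$, and all other eigenvalues of $F$ have negative real parts.

Admissibility is a minimal requirement. On the fixed unit-weight star centered at agent 1, $\dot x_1=Fx_1$ and $\dot x_i-\dot x_1=H(x_i-x_1)$. A consensus is reached there exactly when $H$ is Hurwitz and $e^{Ft}$ converges. In that case $F=H+BK$ has rank at least $n-1$. Thus $P$ is admissible if and only if it reaches a consensus on the star and $F$ is not Hurwitz.

Let $\mathcal P$ be the set of admissible protocols, with the Euclidean topology in each dimension $n$ and the disjoint union topology across dimensions. In each dimension it is the intersection of an open set with the closed set $\{\det F=0\}$. Hence $\mathcal P$ is a countable union of compact sets. A subset of $\mathcal P$, or a function on such a subset, is *invariant* if it depends on $P$ only through $h_P$.

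For $P\in\mathcal P$ there are a unique column $\xi$ and row $\ell$ with
$$
F\xi=0,\qquad \ell F=0,\qquad K\xi=\ell\xi=1 .
$$
Indeed, since $H$ is invertible, $K$ does not vanish on $\ker F$. For the same reason $\ell B\ne0$. The formulas $\xi=-H^{-1}B$ and $\ell=KH^{-1}/(KH^{-1}\xi)$ show that both depend continuously on $P$.

Put $\Pi=\xi\ell$. Then $F-\Pi$ is Hurwitz and $e^{Ft}-\Pi=e^{(F-\Pi)t}(I-\Pi)$. Therefore
$$
\|e^{Ft}-\Pi\|+\|e^{Ht}\|\le Ce^{-\mu t},\qquad t\ge0, \tag{2}
$$
with constants $C,\mu>0$ that are uniform on compact subsets of $\mathcal P$.

The setting of [1] is the chain of $m$ integrators $\dot x_i=Ax_i+Bu_i$ with
$$
u_i=K_1x_i-\sum_j\alpha_{ij}(t)K_2(x_i-x_j). \tag{3}
$$
This is (1) with $F=A+BK_1$ and $K=K_2$. If $K_1=-(a_0,\dots,a_{m-1})$ and $K_2=(k_1,\dots,k_m)$, then
$$
h_P(s)=\frac{k_ms^{m-1}+\dots+k_1}{s^m+a_{m-1}s^{m-1}+\dots+a_0}.
$$
Hence, for $\gamma>0$, protocol (3) is admissible with $h_P=\gamma/s$ exactly when
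$$
\begin{gathered}
K_1=(0,-a_1,\dots,-a_{m-1}),\qquad K_2=\gamma(a_1,\dots,a_{m-1},1),\\
s^{m-1}+a_{m-1}s^{m-2}+\dots+a_1\ \text{ is Hurwitz.}
\end{gathered}\tag{4}
$$
The design in [1] is the case $\gamma=1$. The observer-based protocol of [1] is also admissible with $h_P=1/s$, because its estimation error is autonomous and stable. For $m=1$ one obtains
$$
\dot z=-\gamma L(t)z. \tag{5}
$$
The *gain set* $\Gamma(\mathcal G)$ consists of all $\gamma>0$ for which (5) reaches a consensus on $\mathcal G$.

Three standard facts will be used. The transition matrices of (5) are stochastic, so consensus means that the diameter tends to zero. A stochastic matrix with a column of entries at least $c$ multiplies diameters by at most $1-c$. Continuous-time transition matrices are invertible, so an initial time interval can always be discarded.

Part (a) of the next lemma is the reduction of [1] in the present notation.

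**Lemma 1.** Let $P,P'\in\mathcal P$.

(a) If $h_P=\gamma/s$ with $\gamma>0$, then $P$ reaches a consensus on $\mathcal G$ if and only if $\gamma\in\Gamma(\mathcal G)$.

(b) If $h_P=h_{P'}$ and both $(F,B)$ and $(F',B')$ are controllable, then $P$ and $P'$ reach a consensus on the same topologies.

*Proof.* This is proved in Appendix A. ∎

## III. Selection of Protocols and Related Analysis

### A. The Response to a Temporary Link

Define
$$
q_P(\tau)=\ell e^{H\tau}\xi,\qquad p_\tau(P)=q_P(\tau)^2 .
$$
If two agents are at rest and one listens to the other for time $\tau$, the difference of their eventual rest states is multiplied by $q_P(\tau)$. For (5), $q_P(\tau)=e^{-\gamma\tau}$. In general $q_P$ can be negative, which is why its square is used. Each $p_\tau$ is continuous on $\mathcal P$. By (2), $p_\tau\to0$ uniformly on compact sets as $\tau\to\infty$.

**Lemma 2.** Let $\tau_0>0$ and $P,P'\in\mathcal P$. Then $p_\tau(P)>0$ for some $\tau\ge\tau_0$. Moreover, $p_\tau(P)=p_\tau(P')$ for all $\tau\ge\tau_0$ if and only if $h_P=h_{P'}$.

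*Proof.* The function $q_P$ is entire and $q_P(0)=1$, which gives the first claim. If $(q_P-q_{P'})(q_P+q_{P'})$ vanishes on a half-line, then $q_P=q_{P'}$, because the second factor equals 2 at zero. It remains to show that $q_P$ and $h_P$ determine each other.

Let $x(\tau)=e^{H\tau}\xi$ and $y=Kx$, so that $\dot x=Fx-By$. The Laplace transform of $y$ satisfies $\hat y=1/s-h_P\hat y$, and $\dot q_P=-(\ell B)y$. Hence
$$
1-s\hat q_P(s)=\frac{\ell B}{s(1+h_P(s))}.
$$
The nonzero number $\ell B$ equals both $-\dot q_P(0)$ and $\lim_{s\to0}sh_P(s)$, so either function determines the other. ∎

A *monomial* is a finite product of factors $p_\tau$ and $1-p_\tau$, where each $\tau$ is at least $\tau_D$. It is *proper* on a set if all its factors take values in $[0,1]$ there.

**Lemma 3.** Let $\mathcal K\subset\mathcal P$ be compact, let $\varphi:\mathcal K\to[0,\infty)$ be continuous and invariant, and let $\varepsilon>0$. There is a finite list of monomials $w_1,\dots,w_R$, proper on $\mathcal K$ and possibly repeated, such that
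$$
w_r\le\varepsilon\ \text{ for all } r,\qquad \Big|\sum_rw_r-\varphi\Big|\le\varepsilon\qquad\text{on }\mathcal K .
$$

*Proof.* This is proved in Appendix B. ∎

### B. Realization of a Monomial by Switching

Let $E$ be the Laplacian of the unit-weight graph in which only $i$ listens to $j$. Then $E^2=E$. The matrix $M_{ij}(p)=I-E+pE$ replaces $z_i$ by $pz_i+(1-p)z_j$, and it is stochastic for $p\in[0,1]$.

A *step* with waiting time $W\ge\tau_D$ consists of five phases of lengths $W,\tau,W,\tau,W$. In the second and fourth phases $i$ listens to $j$, and in the others the graph is empty. Since
$$
I\otimes F-E\otimes BK=(I-E)\otimes F+E\otimes H,
$$
the transition matrix of the step is
$$
\Psi=(I-E)\otimes e^{F(3W+2\tau)}+E\otimes e^{FW}e^{H\tau}e^{FW}e^{H\tau}e^{FW}.
$$

Two kinds of steps are used, each with an *ideal matrix* $M$.

- In the step "$i$ mixes with $j$", the duration $\tau\ge\tau_D$ is prescribed and $M=M_{ij}(p_\tau(P))$.
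- In the step "$i$ copies $j$", the duration is $\tau=W$ and $M=M_{ij}(0)$.

By (2) and the identity $\Pi e^{H\tau}\Pi=q_P(\tau)\Pi$, both kinds satisfy
$$
\|\Psi-M\otimes\Pi\|\le C'e^{-\mu W}. \tag{6}
$$
The constants do not depend on $\tau$ or $W$, and they are uniform on compact subsets of $\mathcal P$. Transition matrices over parts of a step are bounded with the same uniformity.

Let $N\ge4$. The *block* of a monomial $w$ is the following sequence of steps.

1. Agent 3 copies agent 1.
2. For each factor $p_\tau$ of $w$, agent 3 mixes with agent 2, with duration $\tau$. For each factor $1-p_\tau$, agent 4 copies agent 2, then agent 4 mixes with agent 3 with duration $\tau$, and then agent 3 copies agent 4.
3. Agents $2,4,\dots,N$ copy agent 3 in turn.

To multiply the ideal matrices, write $z_3=z_2+\theta(z_1-z_2)$. Item 1 sets $\theta=1$. The two operations in item 2 multiply $\theta$ by $p_\tau$ and by $1-p_\tau$, respectively. So the ideal matrix $Q(w)$ of the block acts by
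$$
z_1\mapsto z_1,\qquad z_i\mapsto z_1+(1-w)(z_2-z_1)\quad(i\ge2). \tag{7}
$$
The *idle block* replaces item 2 by "agent 3 copies agent 2". Its ideal matrix is $Q(0)$.

The union graph of every block is rooted at agent 1. The schedule of a block does not depend on $P$; only the number $w(P)$ does.

### C. The Selection Theorem

**Theorem 1.** Let $N\ge4$ and $\tau_D>0$, and let $\psi$ be a positive nondecreasing function tending to infinity. For every invariant $G_\delta$ set $\mathcal U\subset\mathcal P$ there is a simple topology, with dwell time $\tau_D$ and windows $\psi(t)\log t$, on which a protocol $P\in\mathcal P$ reaches a consensus if and only if $P\in\mathcal U$.

*Proof.* **A series that diverges exactly on $\mathcal U$.** Write $\mathcal P\setminus\mathcal U$ as an increasing union of compact sets $\mathcal C_i$. The continuous pseudometric
$$
\operatorname{dist}(P,P')=\sum_{j\ge0}2^{-j-1}\min\{1,|KF^jB-K'F'^jB'|\}
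$$
vanishes exactly when $h_P=h_{P'}$. Put $\delta_i(P)=\operatorname{dist}(P,\mathcal C_i)$, with $\delta_i=1$ if $\mathcal C_i$ is empty. These functions are continuous and invariant, with values in $[0,1]$.

If $P\in\mathcal U$, then every $\delta_i(P)$ is positive, because $\mathcal C_i$ is compact and $\mathcal U$ is invariant. If $P\notin\mathcal U$, then $\delta_i(P)=0$ for large $i$. Enumerate the functions $\delta_i(1-\delta_i)^j$, for $i\ge1$ and $j\ge0$, as $\varphi_1,\varphi_2,\dots$. Their sum at $P$ counts the indices $i$ with $\delta_i(P)>0$. It is therefore infinite exactly on $\mathcal U$.

Let $\mathcal K_k$ be increasing compact sets with union $\mathcal P$. Apply Lemma 3 to $\varphi_k$ on $\mathcal K_k$ with $\varepsilon=2^{-k}$. Concatenate the blocks of the resulting lists, placing an idle block after each list. Let $w_r$ be the monomial of block $r$, with $w_r=0$ for idle blocks.

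For each fixed $P$, all ideal matrices in sufficiently late blocks are stochastic, and
$$
\sum_rw_r(P)=\infty\iff P\in\mathcal U. \tag{8}
$$
Both facts persist when more idle blocks are inserted.

**Timing.** Put
$$
g(t)=\max\big\{1,\ \tau_D,\ \min\{\psi(t/2),t\}^{1/3}\big\}.
$$
This function is nondecreasing and unbounded. Number all steps consecutively. Before each non-idle block, insert enough idle blocks that, if it starts at step $\nu$, its number of steps and its mixing durations are at most $g(\nu)$. Late idle blocks obey the same bound automatically. Give step $\nu$ the waiting time
$$
W_\nu=g(\nu)\log(\nu+2).
$$
This defines a simple topology with dwell time $\tau_D$.

Step $\nu$ lasts between $3$ and $5W_\nu$. Let a large time $t$ lie in step $\nu$, so that $\nu\le t$. The next complete block ends within $2g(2\nu)$ steps, all of index at most $2\nu$. These steps last at most
$$
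10\,g(2\nu)^2\log(2\nu+2)\le10\,\psi(t)^{2/3}\log(2t+2)\le\psi(t)\log t .
$$
Since every block is rooted, the topology has the stated windows.

**Comparison with the ideal matrices.** Fix $P$. Use the norm $|\ell x|+\|x-\Pi x\|_2$ for one agent, and the maximum over agents for the network state $X$. Then $M\otimes\Pi$ has norm one whenever $M$ is stochastic.

The errors $\varepsilon_\nu$ in (6) are summable, because $W_\nu/\log\nu\to\infty$. Let $t_r$ be the start of block $r$, and put $\eta_r=\prod(1+\varepsilon_\nu)-1$, the product being over all steps after $t_r$. Then $\eta_r\to0$. Expanding the product of the step matrices shows that, for large $r$ and all $s>r$, the transition matrix $\Phi$ of (1) satisfies
$$
\big\|\Phi(t_s,t_r)-\big(Q(w_{s-1})\cdots Q(w_r)\big)\otimes\Pi\big\|\le\eta_r . \tag{9}
$$
The same expansion bounds $\Phi(t,t_r)$ uniformly for $t\ge t_r$ and large $r$. In particular, every trajectory is bounded.

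Suppose $P\in\mathcal U$. By (8), $\prod_{k\ge r}(1-w_k(P))=0$ for all large $r$. Agent 1 never listens, so $\Pi x_1$ is constant. Put $X^*=1_N\otimes\Pi x_1(0)$. By (7) and (9),
$$
\limsup_{s\to\infty}\|X(t_s)-X^*\|\le\eta_r\|X(t_r)\|.
$$
Letting $r\to\infty$ gives $X(t_s)\to X^*$. Since $X^*$ is an equilibrium, the uniform bound on $\Phi$ gives $X(t)\to X^*$.

Suppose $P\notin\mathcal U$. Choose a large $r$ with $\eta_r\le1/4$ and $\sum_{k\ge r}w_k(P)\le1/2$. Consider the trajectory for which $x_2(t_r)=\xi$ and all other agents are at zero at time $t_r$. Then $x_1$ remains zero, while (7) and (9) give $\|x_2(t_s)\|\ge1/4$ for all $s>r$. No consensus is reached. ∎

**Corollary 1.** Let $N\ge4$.

(a) For each $P\in\mathcal P$ there is a simple topology on which the admissible protocols that reach a consensus are exactly those with transfer function $h_P$. There is another on which exactly these protocols fail.

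(b) Let $K_1,K_2$ be any gains in (3) such that $A+BK_1$ is not Hurwitz. The following are equivalent:

1. Protocol (3) reaches a consensus on every topology on which $\dot z=-L(t)z$ does.
2. The two systems reach a consensus on exactly the same topologies.
3. The gains satisfy (4) with $\gamma=1$.

*Proof.* (a) The set $\{P':h_{P'}=h_P\}$ is closed and invariant. Apply Theorem 1 to it and to its complement.

(b) Statement 1, applied to the star, shows that the protocol is admissible. Part (a), applied to the first-order protocol, then forces its transfer function to be $1/s$. This is statement 3. Statement 3 implies statement 2 by Lemma 1(a), and statement 2 implies statement 1. ∎

**Remark 1.** Consider two admissible protocols of the form (3), possibly of different orders. By Lemma 1(b) and Corollary 1, either they succeed on the same topologies, or each succeeds on a topology where the other fails. None of them has a strictly milder connectivity requirement than another.

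### D. Gain Sets of First-Order Networks

By Lemma 1(a), the next two theorems also describe every high-order protocol (4).

**Theorem 2.** (a) For $N\ge4$, a subset of $(0,\infty)$ is the gain set of some topology if and only if it is a $G_\delta$ set. Each such set is attained by a simple topology with windows $\psi(t)\log t$, for any $\psi$ as in Theorem 1.

(b) Let $N\ge2$. If $\mathcal G$ has windows $C\log t$ and weighted in-degrees at most $d$, then $\Gamma(\mathcal G)$ contains every positive $\gamma\le1/(4dCN(N-1))$. In particular, windows $o(\log t)$ imply $\Gamma(\mathcal G)=(0,\infty)$.

Part (b) adapts the argument of [6] to continuous time. It shows that $\psi$ cannot be bounded in part (a) or in Theorem 1.

*Proof.* (a) Let $\Delta(t,\gamma)$ be the largest diameter at time $t$ among solutions of (5) starting in $[0,1]^N$. It is continuous in $\gamma$ and nonincreasing in $t$. Hence
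$$
\Gamma(\mathcal G)=\bigcap_{k\ge1}\ \bigcup_{t>0}\{\gamma:\Delta(t,\gamma)<1/k\}
$$
is a $G_\delta$ set. Conversely, let $U\subset(0,\infty)$ be a $G_\delta$ set. Apply Theorem 1 to the invariant $G_\delta$ set
$$
\{P\in\mathcal P:\ KB\in U,\ \ KF^jB=0\text{ for all }j\ge1\}.
$$

(b) Take $s_1$ large, put $s_{k+1}=s_k+2C\log s_k$, and let $I_k=[s_k,s_{k+1})$. For large $k$ we have $s_k\le k^2$, so $|I_k|\le4C\log k$.

Each $I_k$ contains a window with a margin $\tau_D$ on both sides. By Assumption 1, the edges that are present for at least $\tau_D$ within $I_k$ form a rooted graph. Since $dI-L(t)$ is nonnegative, the transition matrix over $I_k$ is entrywise at least
$$
e^{-\gamma d|I_k|}\Big(I+\gamma\int_{I_k}(dI-L(t))\,dt\Big).
$$

Divide the intervals into consecutive groups of $N(N-1)$. In each group some agent is a root at least $N-1$ times. Each time, the set of agents it has reached grows, unless that set is already complete. Hence the transition matrix of group $j$ has a column with entries at least $c\,j^{-4\gamma dCN(N-1)}$, where $c>0$ does not depend on $j$. Under the stated bound on $\gamma$, these numbers have an infinite sum. The diameter therefore tends to zero. ∎

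### E. Networks of Three Agents

For $N=2$, the gain set is either empty or $(0,\infty)$. Now let $N=3$. Divide time into *slots* with lengths in $[\tau_D,2\tau_D]$ on which the graph is constant, and delete the slots without edges.

If infinitely many slots are rooted, each of them contracts the diameter by a fixed factor, so $\Gamma(\mathcal G)=(0,\infty)$. Otherwise, discard an initial interval that contains all rooted slots. Each remaining slot is of one of two types:

- a *pair slot*, in which all edges join the same two agents;
- a *fork slot*, in which one agent listens to both others and there are no further edges.

A *run* is a single fork slot, or a maximal sequence of consecutive pair slots with the same pair. If there are finitely many runs, some agent is eventually isolated and $\Gamma(\mathcal G)=\emptyset$. Assume therefore that there are infinitely many.

For run $k$, choose agents $a_k,b_k$ such that $a_k$ listens to $b_k$ in its first slot. Let $c_k$ be the third agent. If $b_k$ listens during the run, let $T_k$ be the integral of $\alpha_{a_kb_k}$ from the start of the run until $b_k$ first listens. Otherwise put $T_k=\infty$. For $k\ge2$ put
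$$
S_k=\begin{cases}
\infty, & \text{if } a_k=a_{k-1},\\[1mm]
\displaystyle\int_{\text{run }k-1}(\alpha_{a_{k-1}b_{k-1}}+\alpha_{b_{k-1}a_{k-1}})\,dt, & \text{if run $k-1$ is a pair run and } a_k=b_{k-1},\\[2mm]
0,&\text{otherwise.}
\end{cases}
$$
These numbers depend only on the topology and the chosen labels.

**Theorem 3.** For $N=3$, in the remaining case just described, (5) reaches a consensus if and only if
$$
\sum_{k\ge2}\big(e^{-\gamma T_k}+e^{-\gamma S_k}\big)=\infty. \tag{10}
$$
The gain sets of three-agent topologies are exactly $\emptyset$, $(0,c)$, $(0,c]$ and $(0,\infty)$, where $0<c<\infty$.

*Proof.* **Convergence of the series prevents consensus.** Choose $k_0$ such that the terms with $k>k_0$ sum to at most $1/2$. Take the solution with $z_{a_{k_0}}=z_{b_{k_0}}=0$ and $z_{c_{k_0}}=1$ at the end of run $k_0$. Afterwards it stays in $[0,1]^3$. Let $d_k=|z_{b_k}-z_{c_k}|$ at the end of run $k$.

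At the start of run $k>k_0$,
$$
|z_{b_k}-z_{c_k}|\ge d_{k-1}-e^{-\gamma S_k}.
$$
This is immediate in the first and third cases defining $S_k$. In the second case, $\{b_k,c_k\}=\{a_{k-1},c_{k-1}\}$ and $|z_{a_{k-1}}-z_{b_{k-1}}|\le e^{-\gamma S_k}$.

During run $k$, agent $c_k$ does not move. Agent $b_k$ does not move until it first listens. Afterwards it stays between the values held by $a_k$ and $b_k$ at that moment, which differ by at most $e^{-\gamma T_k}$. Thus
$$
d_k\ge d_{k-1}-e^{-\gamma S_k}-e^{-\gamma T_k},
$$
and $d_k\ge1/2$ for all $k\ge k_0$.

**Failure of consensus forces convergence.** Take a solution whose diameter decreases to a positive limit, and scale that limit to one. Let $\Delta_k$ be the diameter at the end of run $k$. The losses $\varepsilon_k=\Delta_{k-1}-\Delta_k$ are summable.

There is $\kappa\in(0,1)$ such that, in the transition matrix of any slot, the diagonal entries and the entries belonging to edges are at least $\kappa$. If $i$ listens to $j$ in a slot, rows $i$ and $j$ both have mass at least $\kappa$ in column $j$. So $|z_i-z_j|$ is then at most $1-\kappa$ times the previous diameter. Moreover, the distance within the pair never increases during a pair run.

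Hence $|z_{a_k}-z_{b_k}|\le1-\kappa/2$ at the end of every late run. After a fork, the same bound holds for $|z_{a_k}-z_{c_k}|$. Among three points on a line, the largest distance is the sum of the other two, and here it is at least one. This gives the following fact.

$(*)$ At the end of a late run, any two agents are at least $\kappa/2$ apart, except possibly the pair of a pair run.

Consecutive pair runs have different pairs. Therefore every late pair run starts with $|z_{a_k}-z_{b_k}|\ge\kappa/2$.

Consider a late pair run. At its end, $c_k$ holds an extreme value; by symmetry, suppose it is the maximum. The order within the pair is preserved during the run. Its lower member moves monotonically upward and is the minimum at the end, so it moves by at most $\varepsilon_k$ in total. Agent $a_k$ moves by at least $\kappa^2/2$ in the first slot. For large $k$, the lower member is therefore $b_k$.

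If $T_k<\infty$, then $b_k$ moves by at least $(\kappa^2/2)e^{-\gamma T_k}$ in the first slot in which it listens. Hence
$$
e^{-\gamma T_k}\le2\varepsilon_k/\kappa^2. \tag{11}
$$
It has also been shown that $a_k$ ends between the other two agents, and that $|z_{b_k}-z_{c_k}|$ does not increase during the run. These two statements and (11) hold for late forks as well. In a fork, $T_k=\infty$, only $a_k$ moves, and it ends at distance less than one from both others.

Finally, let $k$ be large and $a_k\ne a_{k-1}$. At the start of run $k$, the middle agent is $a_{k-1}$. At that time,
$$
\Delta_k\le|z_{b_k}-z_{c_k}|=\Delta_{k-1}-|z_{a_k}-z_{a_{k-1}}|.
$$
The last distance is at least $(\kappa/2)e^{-\gamma S_k}$. In the second case defining $S_k$, this follows from the distance at the start of run $k-1$. In the third case it follows from $(*)$. Thus $e^{-\gamma S_k}\le2\varepsilon_k/\kappa$. Together with (11), this proves that the series converges.

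**The possible gain sets.** Each term of (10) is nonincreasing in $\gamma$, so only the listed sets can occur. To attain them, use unit weights and the following rounds. In round $j$, agent 3 listens to agent 1 for time $\tau_D$ and then to agent 2 for time $\theta_j$. After that, agent 2 listens to agent 3 for time $\tau_D$. The series is $\sum_je^{-\gamma\theta_j}$. The four sets are obtained, in order, by taking $\theta_j$ equal to
$$
j\tau_D,\qquad \tau_D+\frac{\log j+2\log\log(j+2)}{c},\qquad \tau_D+\frac{\log j}{c},\qquad \tau_D .\qquad ∎
$$

**Remark 2.** For $N=3$, the gains (4) with $\gamma=1/2$ succeed wherever $\dot z=-L(t)z$ does. So Theorem 1, Corollary 1 and Theorem 2(a) all require $N\ge4$.

### F. Periodic Topologies and the Group Decision Value

Remark 2 of [1] notes the difficulty of computing the group decision value under switching. The next theorem shows that, even under uniform connectivity, this value can depend on the protocol in an essentially arbitrary continuous way.

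For a periodic topology, the *period map* is the transition matrix over one period. It has the eigenvalue 1, with eigenvector $1_N\otimes\xi$. The *convergence factor* is the largest modulus among its remaining eigenvalues.

**Theorem 4.** Let $N\ge4$, let $\mathcal K\subset\mathcal P$ be compact, let $f,\rho:\mathcal K\to(0,1)$ be continuous and invariant, and let $\varepsilon>0$. There is a periodic simple topology with dwell time $\tau_D$, whose union graph over one period is rooted, such that every $P\in\mathcal K$ has the following properties.

1. It reaches a consensus, with convergence factor within $\varepsilon$ of $\rho(P)$.
2. If $x_i(0)=z_i\xi$ with $z_i\in[0,1]$, then the limit is $z^*\xi$, where
$$
|z^*-(1-f(P))z_1-f(P)z_2|\le\varepsilon .
$$

*Proof.* The functions
$$
\varphi_1=-\log\big(1-f(1-\rho)\big),\qquad \varphi_2=-\log\rho-\varphi_1
$$
are nonnegative, continuous and invariant. Apply Lemma 3 to each with tolerance $\delta\le1/2$. For $0\le w\le\delta$ we have $|\log(1-w)+w|\le\delta w$. Hence the two products $\prod(1-w_r)$ tend uniformly to $e^{-\varphi_1}$ and $e^{-\varphi_2}$ as $\delta\to0$.

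One period consists of the blocks for $\varphi_1$ with agents 1 and 2 interchanged, then the blocks for $\varphi_2$, and then an idle block. All steps have the same waiting time $W$. Choose $\delta$ small and then $W$ large. By (6) and (7), the period map can be made uniformly as close as desired to $M(P)\otimes\Pi$, where $M(P)$ acts by
$$
z_1'=z_1+f(1-\rho)(z_2-z_1),\qquad z_i'=z_1'+\rho(z_2-z_1)\quad(i\ge2).
$$

The matrix $M(P)\otimes\Pi$ has the simple eigenvalues $1$ and $\rho(P)$, and all its other eigenvalues are zero. Its left eigenvector for the eigenvalue 1 is $(1-f,f,0,\dots,0)\otimes\ell$. These matrices form a compact family, and $\max_{\mathcal K}\rho<1$. The true period map has the exact eigenvalue 1. Both conclusions now follow from the continuity of eigenvalues and of the spectral projection of a simple eigenvalue. ∎

## IV. Extension to Discrete-Time Multi-Agent Systems

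Multiply the weights in the discrete-time protocol of [1] by $\gamma$, and take the observer error to be zero. The reduced network is then
$$
z_i[k+1]=z_i[k]+\frac{\gamma\sum_j\alpha_{ij}[k](z_j[k]-z_i[k])}{1+\gamma\sum_j\alpha_{ij}[k]}. \tag{12}
$$

**Theorem 5.** For $N\ge4$, a subset of $(0,\infty)$ is the set of gains for which (12) reaches a consensus on some graph sequence if and only if it is a $G_\delta$ set. One unit-weight edge per time instant suffices.

*Proof.* Necessity follows as in Theorem 2(a).

For sufficiency, a single edge gives the invertible stochastic matrix $M_{ij}(p)$, where $p=1/(1+\gamma)$. Use one time instant as a mixing step. If step $\nu$ is a copying step, hold its edge for $\nu$ instants. This gives $M_{ij}(p^\nu)$, whose distances from $M_{ij}(0)$ are summable for every $\gamma$.

On a compact set of gains, $p$ is injective and bounded away from 0 and 1. The proof of Lemma 3 therefore applies with this single coordinate, and the rounding error is at most $(J+1)\max\{p,1-p\}^J$. The first and third parts of the proof of Theorem 1 now apply, with $(0,\infty)$ in place of $\mathcal P$, with $\Pi=1$, and with the distance $\min\{1,|\gamma-\gamma'|\}$. ∎

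## V. Examples

### A. Example One

Take four fourth-order integral agents with $K_1=(0,-1,-3,-3)$ and $K_2=\gamma(1,3,3,1)$. For $\gamma=1$ these are the gains of the robot example in [1]. Put $\tau=\tau_D=\frac12\log2$, so that $p=p_\tau=2^{-\gamma}$.

For $j=1,2,\dots$, perform the block of $p^j(1-p)^j$ exactly $4^j$ times, and use the waiting times $W_\nu=\nu$. By the last part of the proof of Theorem 1, a consensus is reached if and only if
$$
\sum_j\big(4p(1-p)\big)^j=\infty .
$$
This happens only for $p=1/2$. The agents therefore reach a consensus for $\gamma=1$, and for no larger or smaller gain.

With $\lceil(16/3)^j\rceil$ repetitions in place of $4^j$, the condition becomes $p(1-p)\ge3/16$. The gain set is then $[\log_2(4/3),\,2]$.

### B. Example Two

The positive irrational numbers form a $G_\delta$ set. Hence there is a simple four-agent topology on which (5) reaches a consensus exactly when $\gamma$ is irrational. By Baire's theorem, the positive rational numbers do not form a $G_\delta$ set, so no topology selects exactly those. They are, however, contained in a $G_\delta$ set of measure zero. Thus a network can reach a consensus for every rational gain and fail for almost every gain.

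## VI. Conclusion

For four or more agents, the switching topologies on which an admissible protocol reaches a consensus determine its transfer function. Among the protocols (3) that do not drive an isolated agent to zero, the design of [1] is therefore necessary as well as sufficient for equivalence with the first-order network. The gain sets of first-order networks have been classified for every number of agents: all or nothing for two, initial intervals for three, and arbitrary $G_\delta$ sets for four or more.

Two questions remain open here. Theorem 1 realizes every invariant $G_\delta$ set of protocols, but its converse has been proved only for transfer functions $\gamma/s$. Also, no bound has been given for the period in Theorem 4.

## Appendix A: Proof of Lemma 1

Write $x_i=z_i\xi+\tilde x_i$ with $z_i=\ell x_i$. Then
$$
\dot z_i=(\ell B)v_i,\qquad \dot{\tilde x}_i=F\tilde x_i+(I-\Pi)Bv_i,\qquad y_i=z_i+K\tilde x_i .
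$$
The restriction of $F$ to $\ker\ell$ is Hurwitz. Suppose all $y_i$ tend to a common limit $y^*$. Since the weights are bounded, $v_i\to0$. Hence $\tilde x_i\to0$ and $x_i\to y^*\xi$. Consensus of the states is therefore equivalent to consensus of the outputs.

(a) Here $Ke^{Ft}B=\gamma$ for all $t$. Letting $t\to\infty$ gives $\ell B=\gamma$, so $Ke^{Ft}(I-\Pi)B=0$. Thus $K\tilde x_i(t)=Ke^{Ft}\tilde x_i(0)$, which decays exponentially. It follows that
$$
\dot z=-\gamma L(t)z+\omega(t),
$$
where $\omega$ is integrable and vanishes if all $\tilde x_i(0)=0$. Such initial states show that consensus of $P$ implies $\gamma\in\Gamma(\mathcal G)$.

Conversely, let $\gamma\in\Gamma(\mathcal G)$. For each $s$, the stochastic transition matrix $\Phi_\gamma(t,s)$ of (5) converges, as $t\to\infty$, to a matrix with equal rows. Apply dominated convergence to
$$
z(t)=\Phi_\gamma(t,0)z(0)+\int_0^t\Phi_\gamma(t,s)\omega(s)\,ds .
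$$
All $z_i$, and hence all $y_i$, have a common limit.

(b) Let $\beta(t)=Ke^{Ft}B$ be the common impulse response. The outputs solve the linear Volterra system
$$
y_i(t)=Ke^{Ft}x_i(0)+\int_0^t\beta(t-s)\sum_j\alpha_{ij}(s)(y_j(s)-y_i(s))\,ds .
$$
By controllability, the free responses $Ke^{Ft}x_i(0)$ range over the linear span of $\beta$ and its derivatives. The same holds for $P'$. By uniqueness of solutions, the two networks have the same set of output trajectories. ∎

## Appendix B: Proof of Lemma 3

Choose $\tau_0\ge\tau_D$ such that $p_\tau\le1/2$ on $\mathcal K$ for all $\tau\ge\tau_0$. The map $P\mapsto(p_\tau(P))_{\tau\ge\tau_0}$ is continuous from the compact set $\mathcal K$ into a product of intervals. It is therefore a quotient map onto its compact Hausdorff image. By Lemma 2, $\varphi$ is constant on its fibers, so $\varphi$ descends to a continuous function on that image.

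By the Stone–Weierstrass theorem, there are finitely many coordinates $p=(p_{\tau_1},\dots,p_{\tau_d})$ and a polynomial $G$ with $|G(p)-\varphi|\le\varepsilon/3$ on $\mathcal K$. Replace $G$ by its positive part, which preserves this bound. By Lemma 2 and compactness, finitely many further coordinates can be added so that $\max_kp_{\tau_k}\ge c>0$ on $\mathcal K$.

For $a\in\{0,\dots,J\}^d$ put
$$
w_a=\prod_{k=1}^dp_{\tau_k}^{a_k}(1-p_{\tau_k})^{J-a_k},\qquad c_a=G(a/J)\prod_{k=1}^d\binom{J}{a_k}\ge0 .
$$
Each $w_a$ is proper on $\mathcal K$. By Bernstein's theorem on $[0,1]^d$, $\sum_ac_aw_a\to G(p)$ uniformly as $J\to\infty$.

Replacing each $c_a$ by $\lfloor c_a\rfloor$ changes this sum by at most
$$
\sum_aw_a=\prod_{k=1}^d\ \sum_{j=0}^Jp_{\tau_k}^j(1-p_{\tau_k})^{J-j}\le(J+1)(1-c)^J .
$$
Indeed, every factor is at most one by the binomial theorem. In a factor with $c\le p_{\tau_k}\le1/2$, each of the $J+1$ terms is at most $(1-c)^J$.

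The right side tends to zero, and it also bounds each individual $w_a$. For large $J$, the list that contains each $w_a$ exactly $\lfloor c_a\rfloor$ times has the required properties. ∎

## References

[1] L. Cheng, Z.-G. Hou, and M. Tan, "Reaching a consensus in networks of high-order integral agents under switching directed topology," arXiv:1304.3972, 2013.

[2] L. Moreau, "Stability of multiagent systems with time-dependent communication links," *IEEE Trans. Autom. Control*, vol. 50, no. 2, 2005.

[3] W. Ren and R. W. Beard, "Consensus seeking in multiagent systems under dynamically changing interaction topologies," *IEEE Trans. Autom. Control*, vol. 50, no. 5, 2005.

[4] J. M. Hendrickx and J. N. Tsitsiklis, "Convergence of type-symmetric and cut-balanced consensus seeking systems," *IEEE Trans. Autom. Control*, vol. 58, no. 1, 2013.

[5] S. Martin and A. Girard, "Continuous-time consensus under persistent connectivity and slow divergence of reciprocal interaction weights," *SIAM J. Control Optim.*, vol. 51, no. 3, 2013; arXiv:1105.2755.

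[6] J. Lorenz, "Convergence to consensus in multiagent systems and the lengths of inter-communication intervals," arXiv:1101.2926, 2011.

[7] Z. Duan, G. Chen, and L. Huang, "Disconnected synchronized regions of complex dynamical networks," *IEEE Trans. Autom. Control*, vol. 54, no. 4, 2009.

[8] Z. Li, Z. Duan, G. Chen, and L. Huang, "Consensus of multiagent systems and synchronization of complex networks: A unified viewpoint," *IEEE Trans. Circuits Syst. I*, vol. 57, no. 1, 2010.

[9] T. M. Cover, "Hypothesis testing with finite statistics," *Ann. Math. Statist.*, vol. 40, 1969.

[10] P. Hirschler and T. M. Cover, "A finite memory test of the irrationality of the parameter of a coin," *Ann. Statist.*, vol. 3, 1975.

[11] M. S. Keane and G. L. O'Brien, "A Bernoulli factory," *ACM Trans. Model. Comput. Simul.*, vol. 4, no. 2, 1994.

[12] L. V. Kantorovich, "Some remarks on the approximation of functions by polynomials with integer coefficients" (in Russian), *Izv. Akad. Nauk SSSR*, 1931.
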